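# A Short Proof of Convergence for Lustig's Projective Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lustig's variant of Karmarkar's algorithm solves a linear program in standard form, given a positive feasible point and the optimal value. A short, self-contained proof is given that each iteration lowers the potential function by at least 1/8. It uses one inner product and the identity $(1-u)(1+u)=1-u^2$. Lustig's convergence estimate follows at once when the iterates are bounded, which his proof takes for granted. A separate argument establishes the estimate for rational data without any boundedness assumption. The result is a bound of $O(nL)$ iterations in exact arithmetic.

**Keywords:** Linear Programming; Karmarkar's Algorithm; Projective Method; Potential Function

## Section 0: Introduction

Karmarkar's algorithm [6] requires a linear program to be put in a special form. Lustig [7] proposed a variant, the New Projective Algorithm (**NPA**), that works directly in standard form. His main theoretical result is that the variant remains polynomial when the optimal value is known and the step parameter is $\alpha=1/4$. His proof shows by cases that the transformed program has optimal value zero, quotes Karmarkar's potential reduction theorem, and translates the conclusion back. Most of the work lies in the quoted theorem.

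That theorem has often been revisited. Blair [2] simplified the analysis of one step, and McDiarmid [8] studied the best constants. The most elementary complete account I know is Saxena's [10], which streamlines that of Roos, Terlaky and Vial [9]. It estimates the objective by comparing minima over two concentric spheres. It estimates the product of the coordinates through the power series of $s-\ln(1+s)$ and an induction.

The proof below keeps Karmarkar's potential and his division into these two estimates, but each takes one displayed line. The first tests the projected gradient against an optimal point, a familiar device in potential reduction. The second multiplies the step by its mirror image: if $\sum u_j=0$ and $\|u\|<1$, then

$$\prod(1-u_j)\ \ge\ \prod(1-u_j)(1+u_j)\ \ge\ 1-\|u\|^2 .$$

I have not seen this argument used for Karmarkar's method. The resulting proof needs no optimization over spheres, no expansion of the logarithm, no duality, and no optimality theorem for the transformed program.

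Section 1 proves Theorem 1 of [7] without cases. Section 2 replaces the rest of the convergence proof in [7], including the part quoted from [6]. Its last step, like Lustig's, uses a bound on the iterates. Such a bound is clear for a bounded feasible region, but is only asserted in [7] for an unbounded one. Section 3 closes this gap for rational data, and Section 4 concludes.

## Section 1: The Linear Program and Its Transformation

Consider

$$\text{(LP1)}\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\qquad x\in\mathbf R^n .$$

Throughout, (LP1) has an optimal solution $x^*$, its value $z^*$ is known, and a feasible point $w>0$ is given. We may assume that $w$ is not optimal. Put

$$N=n+1,\qquad M=[A,-b],\qquad c_r=(c,-z^*),\qquad y^*=(x^*,1),\qquad \gamma(x)=c^Tx-z^* .$$

Thus $My^*=0$ and $c_r^Ty^*=0$. The vector of $N$ ones is $e$, and $\|\cdot\|$ is the Euclidean norm. With $D=\operatorname{diag}(w,1)$, the transformed program is

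$$\text{(LP2)}\qquad \min\ c_r^TD\bar x\quad\text{s.t.}\quad MD\bar x=0,\quad e^T\bar x=1,\quad \bar x\ge0 .$$

**Theorem 1** The point $D^{-1}y^*/(e^TD^{-1}y^*)$ is optimal for (LP2), with value 0.

**Proof** The point is feasible and has value 0. If $z=(\xi,\tau)\ge0$ and $Mz=0$, then $(x^*+\xi)/(1+\tau)$ is feasible for (LP1), so

$$c_r^Tz=(1+\tau)\,\gamma\!\left(\frac{x^*+\xi}{1+\tau}\right)\ge0. \tag{1}$$

Apply this to $z=D\bar x$ for any feasible $\bar x$. ●

## Section 2: Convergence of the New Projective Algorithm

The **NPA** algorithm starts at $x^0=w$. It passes from a nonoptimal iterate $x=x^k$ to $x^+=x^{k+1}$ as follows:

**begin**

$\quad D\leftarrow\operatorname{diag}(x,1)$

$\quad B\leftarrow\begin{bmatrix}MD\\ e^T\end{bmatrix}$

$\quad c_p\leftarrow$ the orthogonal projection of $Dc_r$ on $\ker B$

$\quad u\leftarrow\theta\,c_p/\|c_p\|$, where $\theta=\frac14\sqrt{N/n}$

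$\quad x_j^+\leftarrow x_j(1-u_j)/(1-u_N)$ for $j=1,\dots,n$

**end**

The vector $b'$ of [7], with $\alpha=1/4$, is $(e-u)/N$, so this is the same iteration. Note that $1/4<\theta<3/8$. The potential function of [7] is $g=\ln P$, where

$$P(x)=\frac{\gamma(x)^N}{x_1\cdots x_n}.$$

**Lemma 1** If $x>0$ is feasible and not optimal, then $x^+$ is well defined, positive and feasible, and $P(x^+)\le\exp(-1/8)\,P(x)$.

**Proof** Let $v\ge0$ be $D^{-1}y^*$ scaled to have sum 1. Then $c_r^TDv=0$, $\|v\|\le1$ and $e/N-v\in\ker B$. Since $e^Tc_p=0$,

$$\gamma(x)/N=(Dc_r)^T(e/N-v)=c_p^T(e/N-v)=-c_p^Tv\le\|c_p\|. \tag{2}$$

In particular $c_p\ne0$. As $MD(e-u)=0$ and $\|u\|=\theta<1$, the point $x^+$ is positive and feasible.

The $N$ positive numbers $1+u_j$ have mean 1, so their product is at most 1. Hence

$$\prod_{j=1}^N(1-u_j)\ \ge\ \prod_{j=1}^N(1-u_j^2)\ \ge\ 1-\sum_{j=1}^Nu_j^2=1-\theta^2, \tag{3}$$

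where the second step repeats the inequality $(1-s)(1-s')\ge1-s-s'$ for $s,s'\ge0$.

Finally, $(1-u_N)\gamma(x^+)=(Dc_r)^T(e-u)=\gamma(x)-\theta\|c_p\|$, which is nonnegative because $x^+$ is feasible. By (2) and (3),

$$\frac{P(x^+)}{P(x)}=\frac{\bigl(1-\theta\|c_p\|/\gamma(x)\bigr)^N}{\prod_{j=1}^N(1-u_j)}\le\frac{\exp(-\theta)}{1-\theta^2}\le\exp(-\theta/2)\le\exp(-1/8),$$

since $1/(1-\theta^2)\le1+\theta/2$ for $0\le\theta\le3/8$. ●

**Theorem 2** After $k$ iterations, $g(x^k)\le g(w)-k/8$. If $q\ge0$ and every component of $x^k$ is at most $\exp(q)$, then

$$c^Tx^k-z^*\ \le\ \exp\!\left(q-\frac{k}{8(n+1)}\right)(c^Tw-z^*)\,(w_1\cdots w_n)^{-1/(n+1)}. \tag{4}$$

**Proof** Lemma 1 gives $P(x^k)\le\exp(-k/8)P(w)$. Multiply by $\prod_jx_j^k\le\exp(Nq)$ and take $N$th roots. ●

These statements correspond to Lemmas 1–3 of [7], with the same constant $\delta=1/8$. The last exponent in (4) is printed there with a plus sign, although the derivation gives a minus sign. Theorem 3 below holds with either sign.

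Let the data $A,b,c,w$ be rational, with total bit length $L$. If the feasible region is bounded, Cramer's rule applied to its vertices allows $q=O(L)$. Then (4) gives Lustig's stopping condition $c^Tx-z^*<2^{-q}$ after $O(nL)$ iterations.

## Section 3: Unbounded Feasible Regions

In [7] the bound on the iterates is inferred from the existence of an optimal solution. This needs justification. For example, in the program $\min x_1$ subject to $x_2=x_3$, $x\ge0$, the points $(1,s,s)$ have $P\to0$ as $s\to\infty$, while $\gamma=1$. A falling potential therefore does not by itself imply convergence. This section proves (4) without bounding the iterates.

Three earlier ideas are used. Bayer and Lagarias [1] view Karmarkar's method as Newton's method in coordinates that send the optimal hyperplane to infinity. Dikin [3], Stewart [11] and Todd [12] bound weighted least-squares solutions independently of the weights; Lemma 3 is an instance of their result, with a standard proof. Tsuchiya [13] restricts Karmarkar's potential to the small coordinates.

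Assume rational data of total bit length $L$. Take $x^*$ to be a vertex, so that $z^*$ and each $x_j^*$ have $O(L)$ bits. At a nonoptimal iterate $x$, put

$$y=(x,1)/\gamma(x),\qquad Y=\operatorname{diag}(y),\qquad v=Y^{-1}y^* .$$

The aim is to show that $y_N=1/\gamma(x)$ grows. Let $p$ be the projection of $Yc_r$ on $\ker MY$. Both $e$ and $v$ lie in this kernel, so $p^Te=1$ and $p^Tv=0$. Define

$$h=e-p/\|p\|^2 .$$

Then $h\in\ker MY$ and $c_r^TYh=p^Th=0$, and therefore

$$h^T(e-h)=0,\qquad v^T(e-h)=0. \tag{5}$$

Let $\sigma$ be the distance from $h$ to the line $\mathbf Re$.

**Lemma 2** The next iterate is nonoptimal and satisfies $y_j^+=y_j(1+th_j)$ for all $j$, where

$$\frac1{2\sqrt N}\le t\le\frac23,\qquad \frac14\le t\sigma\le\frac12,\qquad -\frac12\le th_j\le1 .$$

**Proof** Some $h_j\ge1$, by the second equation of (5). Some $h_i\le0$, since otherwise $Y(h-\epsilon e)$ would violate (1) for small $\epsilon>0$. Let $\mu=e^Th/N$. By (5), $N\mu=\|h\|^2\ge1$ and $N(1-\mu)=\|e-h\|^2\ge1$. Thus $1/N\le\mu\le n/N$, and $\sigma^2=N\mu(1-\mu)$ lies between $n/N$ and $N/4$. For $\beta=\theta/\sigma$ this gives

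$$\beta\le N/(4n)\le1/2,\qquad 0<\beta\mu\le1/4 .$$

Now $c_p=\gamma(x)(p-e/N)$ is a negative multiple of $h-\mu e$. Hence

$$e-u=e+\beta(h-\mu e)=(1-\beta\mu)(e+th),\qquad t=\frac{\beta}{1-\beta\mu}.$$

So $(x^+,1)$ is a positive multiple of $Y(e+th)$. Since $c_r^TY(e+th)=1$, we get $\gamma(x^+)>0$ and $y^+=Y(e+th)$. The stated bounds follow from $\beta\le t\le\frac43\beta$, $\sigma\le\sqrt N/2$ and $1-\theta\le1+th_j\le\frac43(1+\theta)$. ●

**Lemma 3** There is a constant $C\ge1$, independent of the iterate and of size $2^{O(L)}$, such that $|1-h_j|\le C\min(y_j,1/y_j)$ for all $j$.

**Proof** Suppose $z$ minimizes $\|Wz\|$ over an affine space $F$, where $W$ is a positive diagonal matrix. Let $Q$ consist of the points of $F$ whose $j$th coordinate is zero or has the sign of $z_j$, for every $j$. A nonzero recession direction $d$ of $Q$ would have $z^TW^2d>0$, whereas minimality gives $z^TW^2d=0$. So $Q$ is a polytope containing $z$. Each of its vertices is the unique point of $F$ at which certain coordinates vanish. For the two spaces below, Cramer's rule therefore gives $\|z\|_\infty\le C_0=2^{O(L)}$, independently of $W$.

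First take $F=\{z:Mz=0,\ c_r^Tz=1\}$ and $W=Y^{-1}$. On $F$ we have $p^TY^{-1}z=1$, so by Cauchy–Schwarz the minimizer is $Yp/\|p\|^2=Y(e-h)$. Thus $|1-h_j|\le C_0/y_j$.

Next take $F=c_r+\operatorname{range}M^T$ and $W=Y$. By the definition of $p$, the minimizer is $Y^{-1}p$. Since $p^Te=1$ implies $\|p\|^2\ge1/N$, we get $|1-h_j|\le NC_0y_j$. Take $C=\max(1,NC_0)$. ●

**Theorem 3** Let (LP1) have an optimal solution, and let $A,b,c$ and the nonoptimal feasible point $w>0$ be rational, with total bit length $L$. There is $q=O(L)$ for which (4) holds for every $k$. Hence the **NPA** algorithm reaches $c^Tx-z^*<2^{-q}$ in $O(nL)$ iterations.

**Proof** Choose $K=2^{O(L)}$ with $K\ge100NC\,e^Ty^*$ and $1/K\le y_j^0<K$ for all $j$. Call an index $j$ *large* when $y_j\ge K$, and *small* otherwise. By Lemma 3,

$$|1-h_j|\le\frac1{100N\,e^Ty^*}\le\frac1{100N}\qquad\text{for large }j. \tag{6}$$

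Lemmas 2 and 3 show that $y_j$ increases whenever $y_j>C$ or $y_j<1/C$, and that one step changes it by at most a factor of 2. Consequently a large index stays large, and $y_j\ge1/K$ always.

Suppose the index $N$ is small at iterations $0,\dots,T-1$. Steps 1–3 concern these iterations and bound $T$. Let $\chi$ be the indicator vector of the large indices, and put $\rho=\|h-\chi\|$.

*Step 1: $\rho\ge1/2$.* Otherwise $1-h_j>1/2$ for every small $j$. Since $v_N>1/K$, and $v_j\le y_j^*/K$ for large $j$, (6) would give

$$v^T(e-h)\ge\frac1{2K}-\frac1{100K}>0,$$

contrary to (5). It follows also that $\|h\|_\infty\le1+\rho\le3\rho$.

*Step 2: the product of the small coordinates grows.* By (5), (6) and Step 1,

$$\sum_{j\text{ small}}h_j=\|h\|^2-\chi^Th=\rho^2+\chi^T(h-e)\ge\rho^2-\tfrac1{100}\ge\tfrac{24}{25}\rho^2 .$$

Using $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$, and $t\le2/3$, we obtain

$$\sum_{j\text{ small}}\ln(y_j^+/y_j)\ge\tfrac{24}{25}t\rho^2-t^2\rho^2\ge\tfrac14t\rho^2 .$$

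The iterations at which a given index is small form an initial segment. Its coordinate begins that segment at $1/K$ or more and ends it at $2K$ or less. Summing over the iterations gives

$$\sum_{k<T}t_k\rho_k^2\le4N\ln(2K^2)\le12N\ln K. \tag{7}$$

*Step 3: counting the iterations.* Let $S=e^Tv$, so that $S^+=\sum_jv_j/(1+th_j)$. By (5), $v^Th=S$. Since $1/(1+s)\le1-s+2s^2$ for $s\ge-1/2$, we have $S^+/S\le1-t+2t^2\|h\|_\infty^2$, and so

$$t\le\ln(S/S^+)+2t^2\|h\|_\infty^2 .$$

Let $\lambda$ be the distance from $\chi$ to $\mathbf Re$. The triangle inequality gives $|\sigma-\lambda|\le\rho$. Therefore

$$\begin{aligned}\tfrac14\le t\sigma\le t\lambda+t\rho&\le\lambda\ln(S/S^+)+2\sigma t^2\|h\|_\infty^2+2\rho t^2\|h\|_\infty^2+t\rho\\&\le\lambda\ln(S/S^+)+(9+6+2)\,t\rho^2 .\end{aligned} \tag{8}$$

The last line uses $t\sigma\le1/2$, $t\|h\|_\infty\le1$, $\|h\|_\infty\le3\rho$ and $\rho\ge1/2$.

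For $k\le T$ we have $1/(2K)\le S_k\le Ke^Ty^*$, so $|\ln S_k|\le2\ln K$. Also $\lambda_0=0$, and $\lambda$ has total variation at most $N$, because each entry of $\chi$ changes at most once. Summation by parts gives

$$\sum_{k<T}\lambda_k\ln\frac{S_k}{S_{k+1}}=\sum_{0<k<T}(\lambda_k-\lambda_{k-1})\ln\frac{S_k}{S_T}\le4N\ln K .$$

Summing (8) and using (7), we find $T\le4(4+17\cdot12)N\ln K=832N\ln K$.

*Step 4: the estimate.* The index $N$ thus becomes large at some first iteration $T\le832N\ln K$. From then on, by Lemma 2 and (6), each step multiplies $y_N$ by at least $1+1/(4\sqrt N)\ge\exp(1/(8N))$. Since $y_N\ge1/K$ throughout, every $k\ge0$ satisfies

$$\gamma(x^k)=\frac1{y_N^k}\le K\exp\!\left(\frac{T-k}{8N}\right)\le K^{105}\exp\!\left(-\frac k{8N}\right).$$

Both $\gamma(w)$ and $w_1\cdots w_n$ lie between $2^{-O(L)}$ and $2^{O(L)}$. So (4) holds for a suitable $q=O(L)$, with either sign in its last exponent. ●

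## Section 4: Conclusions

The potential reduction for the **NPA** algorithm comes down to (2) and (3). These two lines replace Karmarkar's theorem and the passage through the canonical form, with Lustig's step length and constant unchanged. The longer argument of Section 3 is needed only where the bound on the iterates assumed in [7] is unavailable. Related standard-form algorithms were developed by Gay [4] and Gonzaga [5], but I do not know an earlier proof of Theorem 3 for this fixed-step iteration with an unbounded optimal set.

As in [7], the complexity bound counts iterations in exact arithmetic, each requiring one projection. The practical modifications described there (long steps, the cutting objective and the flipping of bounded variables) are not part of Lustig's polynomiality result and are not treated here.

## References

[1] D.A. Bayer and J.C. Lagarias, "Karmarkar's Linear Programming Algorithm and Newton's Method," Mathematical Programming, Vol. 50, p. 291-330 (1991).

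[2] C.E. Blair, "The Iterative Step in the Linear Programming Algorithm of N. Karmarkar," Algorithmica, Vol. 1, p. 537-539 (1986).

[3] I.I. Dikin, "On the Convergence of an Iterative Process" (in Russian), Upravlyaemye Sistemy, Vol. 12, p. 54-60 (1974).

[4] D.M. Gay, "A Variant of Karmarkar's Linear Programming Algorithm for Problems in Standard Form," Mathematical Programming, Vol. 37, p. 81-90 (1987).

[5] C. Gonzaga, "A Conical Projection Algorithm for Linear Programming," Department of Electrical Engineering and Computer Science, University of California, Berkeley (1985).

[6] N. Karmarkar, "A New Polynomial-Time Algorithm for Linear Programming," Combinatorica, Vol. 4, p. 373-395 (1984).

[7] I.J. Lustig, "A Practical Approach to Karmarkar's Algorithm," Technical Report SOL 85-5, Department of Operations Research, Stanford University (June 1985).

[8] C. McDiarmid, "On the Improvement per Iteration in Karmarkar's Algorithm for Linear Programming," Mathematical Programming, Vol. 46, p. 299-320 (1990).

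[9] C. Roos, T. Terlaky and J.-P. Vial, Interior Point Methods for Linear Optimization, 2nd ed., Springer (2006).

[10] S. Saxena, "A Simple Introduction to Karmarkar's Algorithm for Linear Programming," arXiv:1712.08328 (2017).

[11] G.W. Stewart, "On Scaled Projections and Pseudoinverses," Linear Algebra and Its Applications, Vol. 112, p. 189-193 (1989).

[12] M.J. Todd, "A Dantzig-Wolfe-Like Variant of Karmarkar's Interior-Point Linear Programming Algorithm," Operations Research, Vol. 38, p. 1006-1018 (1990).

[13] T. Tsuchiya, "Global Convergence of the Affine Scaling Methods for Degenerate Linear Programming Problems," Mathematical Programming, Vol. 52, p. 377-404 (1991).
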